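\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}

\begin{document}

\title{Griesmer-Optimal List-Decodable Linear Codes\\ Beyond the Singleton Range: A Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\centering\section*{Abstract}}
Liu and Qin proved that a $(\tau,L)$-list-decodable linear $[n,k]$ code over $\F_q$ with $L\le q-1$ satisfies
$n\ge\sum_{i=0}^{k-1}\lceil \Delta/q^i\rceil$, where $\Delta=\tau+\lfloor\tau/L\rfloor+1$.
Their bound is stronger than the Singleton-type bound exactly when $k\ge2$ and $\Delta>q$.
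In this range, and for $2\le L\le q-1$, we determine all codes that attain it.
Every such code has parameters $[q+3,2,q+1]$.
Up to equivalence, there are two infinite families and two sporadic examples.
One family is that of Liu and Qin, with $L=2$ and $q=3^a$.
The other has $L=3$ and $q=2^a\ge4$.
The sporadic examples are a second $(3,3)$-list-decodable code over $\F_4$ and a $(6,6)$-list-decodable code over $\F_7$.
For all other parameters in this range, including every $k\ge3$, the bound can be raised by one.
We also obtain the corresponding classification for average-radius list decoding.

\medskip
\noindent{\large\bf Keywords:~}\medskip list decoding, Griesmer bound, optimal codes, finite projective planes

\noindent{\bf 2010 Mathematics Subject Classification}: 94B05, 94B65, 51E22.

\section{Introduction}
A bound on the length of a code raises a second problem, which is to find the codes that meet it.
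This paper treats that problem for list decoding, a notion due to Elias \cite{Elias}.
A code is $(\tau,L)$-list-decodable if no word lies within distance $\tau$ of $L+1$ distinct codewords.
Put
\[
\delta_L(\tau)=\tau+\left\lfloor\frac{\tau}{L}\right\rfloor+1,
\qquad
g_q(k,d)=\sum_{i=0}^{k-1}\left\lceil\frac{d}{q^i}\right\rceil .
\]

Griesmer \cite{Griesmer} and Solomon and Stiffler \cite{SS} showed that a linear $[n,k,d]$ code over $\F_q$ has $n\ge g_q(k,d)$.
Codes with equality are plentiful.
For fixed $q$ and $k$, they exist for every sufficiently large $d$ \cite{BM}.

For a $(\tau,L)$-list-decodable linear code with $L<q$, the Singleton-type bound of Shangguan and Tamo \cite{ST} reads $n\ge\delta_L(\tau)+k-1$.
Roth \cite{Roth} showed that equality requires an MDS code.
He and Goldberg, Shangguan, and Tamo \cite{GST} also showed that, for a wide range of parameters, equality forces $L$ to divide $\tau$.
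The codes meeting this bound are studied in the theory of higher-order MDS codes \cite{Roth,BGM}.

Liu and Qin \cite{LQ} recently proved the Griesmer-type bound
\begin{equation}\label{eq:LQ}
n\ge g_q\bigl(k,\delta_L(\tau)\bigr)\qquad(1\le L\le q-1).
\end{equation}
It is stronger than the Singleton-type bound if and only if $k\ge2$ and $\delta_L(\tau)>q$.
They asked for codes that attain \eqref{eq:LQ} in this range, and they found one family.
Let $C_q$ be the $[q+3,2,q+1]$ code whose generator matrix contains two points of $\PP^1(\F_q)$ twice and every other point once.
They showed that $C_q$ is $(2q/3,2)$-list-decodable when $q$ is a power of $3$.
To our knowledge, no other example with $L\ge2$ has appeared.

For $L=1$, the codes attaining \eqref{eq:LQ} are the Griesmer codes of odd distance.
One might therefore expect many more examples, with larger dimension, radius, or list size.
We show that this expectation fails for every $L$ with $2\le L\le q-1$.
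Let $C_4'$ be the $[7,2,5]$ code over $\F_4$ in which the five points of $\PP^1(\F_4)$ have multiplicities $2,2,2,1,0$.
Our results are as follows.
In each of them, $k\ge2$ and $2\le L\le q-1$.

\begin{enumerate}
\item Suppose that $\delta_L(\tau)>q$.
Up to equivalence, the $(\tau,L)$-list-decodable linear codes that attain \eqref{eq:LQ} are exactly the following (Theorem~\ref{thm:main}).
\begin{equation}\label{eq:list}
\begin{array}{c|c|c|c|l}
\text{code}&q&L&\tau&\text{source}\\ \hline
C_q&3^a,\ a\ge1&2&2q/3&\text{Liu and Qin}\\
C_q&2^a,\ a\ge2&3&3q/4&\text{Proposition~\ref{prop:family}}\\
C_4'&4&3&3&\text{Proposition~\ref{prop:sporadic}}\\
C_7&7&6&6&\text{Proposition~\ref{prop:sporadic}}
\end{array}
\end{equation}

\item For all other parameters with $\delta_L(\tau)>q$, we have $n\ge g_q(k,\delta_L(\tau))+1$.
This applies to every code of dimension at least three.
The new bound is attained for infinitely many parameters (Corollary~\ref{cor:plus} and Remark~\ref{rem:plus}).

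\item We classify the equality cases of the average-radius version of \eqref{eq:LQ}, again where it is stronger than the Singleton-type bound.
Only $C_q$ occurs, with $L\in\{2,3\}$, and there is no condition on the characteristic (Theorem~\ref{thm:strong}).
\end{enumerate}

These statements hold over every finite field, and the proofs use no computer search.
We do not treat $\delta_L(\tau)\le q$, where \eqref{eq:LQ} is the Singleton-type bound.

The proof of \eqref{eq:LQ} uses $L+1$ multiples of one codeword.
We use multiples of two codewords instead.
Their coincidences are recorded by a labelled bipartite graph.
The graphs we need come from the zigzag labelling of paths and cycles, which goes back to Rosa \cite{Rosa}.
This settles all lists of size less than $q-1$ in dimension two.
The size $q-1$ needs further constructions, and it produces the two sporadic examples.

Section~2 gives the obstructions in dimension two.
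Section~3 proves that the codes in \eqref{eq:list} are list-decodable.
Section~4 excludes higher dimensions and completes the classification.
Section~5 contains concluding remarks.

\section{Obstructions in dimension two}
Throughout, all codes are linear over $\F_q$, and $2\le L\le q-1$.
Two codes are equivalent if they differ by permuting and scaling coordinates.
We identify equivalent codes.

\begin{definition}[Average radius \cite{GN,Roth}]
Let $\tau\ge0$ be real.
A code is \emph{strongly $(\tau,L)$-list-decodable} if the distances from any word to any $L+1$ distinct codewords have sum greater than $(L+1)\tau$.
\end{definition}

In the ordinary notion, $\tau$ is an integer.
Both notions are preserved by equivalence and by passing to subcodes.
They are also preserved by deleting coordinates on which the code vanishes.

\begin{theorem}[Liu and Qin \cite{LQ}]\label{thm:LQ}
Let $C$ be an $[n,k,d]$ code with $k\ge1$.
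If $C$ is $(\tau,L)$-list-decodable, then $d\ge\delta_L(\tau)$.
If $C$ is strongly $(\tau,L)$-list-decodable, then $d\ge\lfloor(L+1)\tau/L\rfloor+1$.
\end{theorem}

The next lemma is standard.

\begin{lemma}\label{lem:sub}
Let $k\ge2$ and $s=\lceil d/q\rceil$.
Every $[g_q(k,d),k,d]$ code has a subcode that, restricted to its support, is a $[d+s,2,d]$ code.
\end{lemma}

\begin{proof}
Let $c$ have weight $d$, and delete the coordinates in its support.
The residual code has dimension $k-1$ and distance at least $s$ \cite[Section~2.7]{HP}.
Its length is $g_q(k-1,s)$, so its distance equals $s$ by the Griesmer bound.
Take the span of $c$ and a codeword whose residual has weight $s$.
\end{proof}

For the rest of this section, $D$ is a $[d+s,2,d]$ code with $d>q$ and $s=\lceil d/q\rceil\ge2$.
By the Griesmer bound, it has no zero column.
Its columns thus form a multiset in $\PP^1(\F_q)=\F_q\cup\{\infty\}$.
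After scaling, the codewords are the functions $ax+b$, where the value at $\infty$ is $a$.

Every point has multiplicity at most $s$, because $D$ has distance $d$.
Since $d+s\ge(q+1)(s-1)+2$, at least two points have multiplicity $s$.
We choose two of them and move them to $0$ and $\infty$.
Put $v=q-1$, and fix a primitive element $\alpha$.
A column at $x=\alpha^g$ is said to have \emph{label} $g\in\Z_v$.
There are $d-s\ge(s-1)v$ labelled columns.

Let $z$ be the number of labels that occur at least twice.
Let $\sigma$ be the number that occur exactly once.
Then $(s-1)v\le sz+\sigma\le\frac s2(2z+\sigma)$, and hence
\begin{equation}\label{eq:zs}
2z+\sigma\ge v\ge L.
\end{equation}
If $z=0$, then $(s-1)v\le d-s\le v$.
In that case $s=2$, $d=q+1$, and $D=C_q$.

Let $X$ and $Y$ be disjoint copies of $\Z_v$.
An edge between $i\in X$ and $j\in Y$ has label $i+j$.

\begin{definition}
A bipartite multigraph with parts contained in $X$ and $Y$ is \emph{admissible} if its edges can be assigned to distinct columns of $D$ with the same labels.
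\end{definition}

We associate the constant function $\alpha^i$ with $i\in X$, and the function $\alpha^{-j}x$ with $j\in Y$.
These codewords are distinct and nonzero.
The two ends of an edge agree on the column assigned to that edge.
Given an admissible graph, define a word $y$ to be this common value on each assigned column.
Let $y$ be zero on the $2s$ columns at $0$ and $\infty$.
The other symbols of $y$ remain free.
On the columns specified so far,
\begin{equation}\label{eq:agree}
\begin{aligned}
&\text{the zero codeword has $2s$ agreements with $y$,}\\
&\text{each vertex $u$ has at least $s+\deg u$ agreements with $y$.}
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:zigzag}
\begin{enumerate}
\item[(a)] Let $1\le g_1<\dots<g_t\le v$ be integers.
Put $w_0=0$ and $w_i=g_i-w_{i-1}$.
Regard $w_i$ as a vertex of $X$ for even $i$, and of $Y$ for odd $i$.
Then $w_0,\dots,w_t$ are distinct vertices, and they form a path with labels $g_1,\dots,g_t$.
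For odd $i$, the edge $w_0w_i$ has label $g_1-g_2+\dots+g_i$.
\item[(b)] Given a label and fewer than $v$ vertices, some edge with that label avoids all these vertices.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $w_{i+2}-w_i=g_{i+2}-g_{i+1}>0$.
If $i<j$ have the same parity, it follows that $0<w_j-w_i\le g_j-g_{i+1}<v$.
So the vertices are distinct, and the statements about labels follow from the recursion.
For (b), note that the $v$ edges with a given label are pairwise disjoint.
\end{proof}

\begin{lemma}\label{lem:graphs}
\begin{enumerate}
\item[(a)] There is an admissible graph with $L$ vertices, at least $L-1$ edges, and maximum degree at most $2$.
\item[(b)] If $z\ge1$ or $L\ge4$, there is an admissible graph with $L$ vertices, $L$ edges, and maximum degree at most $3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $z'=\min\{z,\lfloor L/2\rfloor\}$ and $p=L-2z'$.
If $z'=z$, then $\sigma\ge p$ by \eqref{eq:zs}.
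Otherwise $p\le1$.

For (a), use Lemma~\ref{lem:zigzag}(a) to form a path on $p$ vertices whose labels occur exactly once in $D$.
The path is empty if $p=0$.
Then add $z'$ double edges with distinct repeated labels, each disjoint from everything before it.
Lemma~\ref{lem:zigzag}(b) allows this, since at most $L-2$ vertices are present at each step.
The graph has $L-1$ edges if $p\ge1$, and $L$ edges if $p=0$.

For (b), first let $z\ge1$.
We may assume that $p\ge1$.
Reserve $z'-1$ repeated labels.
At least $p+1$ labels of $D$ remain, and one of them is repeated.
Form a path on $p+2$ vertices that uses this label, and double the corresponding edge.
Then add $z'-1$ disjoint double edges with the reserved labels.

Finally, let $z=0$ and $L\ge4$.
Every label then occurs once.
Take the path with labels $1,3,4,\dots,L$.
Add the edge $w_0w_3$, which has the unused label $1-3+4=2$.
\end{proof}

\begin{proposition}\label{prop:reduce}
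Suppose that $D$ is $(\tau,L)$-list-decodable and that $d=\delta_L(\tau)$.
Then $d=q+1$ and $(L+1)\tau=Lq$.
Moreover, either $L=q-1$, or $L\le3$ and $D=C_q$.
\end{proposition}

\begin{proof}
Write $\tau=L(h-1)+r$ with $0\le r\le L-1$, and put $\rho=L-r$.
Then
\[
d=(L+1)h-\rho,\qquad \tau=d-h,\qquad h=\left\lceil\frac d{L+1}\right\rceil\ge s\ge2.
\]
A codeword is within distance $\tau$ of $y$ exactly when it has at least $s+h$ agreements with $y$.

We claim that no admissible graph has $L$ vertices, at least $\rho$ edges, and maximum degree at most $h$.
Suppose that one does, and delete edges until exactly $\rho$ remain.
By \eqref{eq:agree}, it suffices to give the zero codeword $h-s$ further agreements, and each vertex $u$ a further $h-\deg u$.
These numbers are nonnegative, and their sum is
\[
(h-s)+Lh-2\rho=d-s-\rho.
\]
This is exactly the number of free columns.
Distribute those columns accordingly, and let $y$ copy the chosen codeword on each of them.
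Then $L+1$ codewords lie within distance $\tau$ of $y$.
This contradiction proves the claim.

Lemma~\ref{lem:graphs}(a) now gives $\rho=L$, so $d=(L+1)(h-1)+1$.
If $h=2$, then $q<d=L+2$, so $L=q-1$ and $d=q+1$.
If $h\ge3$, then Lemma~\ref{lem:graphs}(b) gives $z=0$ and $L\le3$.
Thus $D=C_q$, and again $d=q+1$.
In both cases, $q=(L+1)(h-1)$ and $\tau=L(h-1)$.
\end{proof}

For the average radius, the degrees play no role.

\begin{proposition}\label{prop:reduce-strong}
Suppose that $D$ is strongly $(\tau,L)$-list-decodable and that $d=\lfloor(L+1)\tau/L\rfloor+1$.
Then $D=C_q$, $L\le3$, and $Lq\le(L+1)\tau<Lq+1$.
\end{proposition}

\begin{proof}
Take an admissible graph with $L$ vertices and $E$ edges.
Set the $d-s-E$ free symbols of $y$ to zero.
By \eqref{eq:agree}, the vertices and the zero codeword have at least
\[
2s+Ls+2E+(d-s-E)=(L+1)s+d+E
\]
agreements with $y$ in total.
Their distances to $y$ therefore sum to at most $Ld-E$.
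Hence $L(d-1)\le(L+1)\tau<Ld-E$.
This excludes $E=L$, so Lemma~\ref{lem:graphs}(b) gives $D=C_q$ and $L\le3$.
Taking $E=L-1$ gives the range of $\tau$.
\end{proof}

It remains to consider $\tau=L=q-1$ and $d=q+1$.
Here $s=2$ and $2z+\sigma=v$.
The code has $z+2$ double points, $\sigma$ simple points, and $z$ absent points.
Call a codeword \emph{close} if it has at least four agreements with $y$.
This means that its distance to $y$ is at most $q-1$.
By \eqref{eq:agree}, the zero codeword and all vertices of degree at least two are close.

\begin{proposition}\label{prop:top}
Let $D$ be a $(q-1,q-1)$-list-decodable $[q+3,2,q+1]$ code, where $q\ge3$.
Then $D$ is one of $C_3$, $C_4$, $C_4'$, and $C_7$.
\end{proposition}

\begin{proof}
The listed codes are the cases $(q,z)=(3,0),(4,0),(4,1),(7,0)$.
In every other case, we find a word with at least $q$ close codewords.

\medskip\noindent\emph{Case 1: $z\ge2$.}
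Form a path using all $\sigma$ simple labels.
Add one double edge for each repeated label.
By Lemma~\ref{lem:zigzag}(b), these can be chosen disjoint from each other and from the inner vertices of the path.
At least $\sigma-1+2z=q-2$ vertices have degree two or more.
Together with zero, they give $q-1$ close codewords.

Now take two of the double edges, and let $ax+b$ agree with $y$ at the two corresponding points.
This codeword is close.
The edges have different ends in $X$, so $a\ne0$.
They have different ends in $Y$, so $b\ne0$.
Thus it is a further close codeword.

\medskip
The next two cases use a formula for even $v$.
Let $\pi(j)$ be $1$ for odd $j$ and $0$ for even $j$.
The sums $F(j)=\sum_{i=1}^j(-1)^{i-1}i$ satisfy $F(j-1)+F(j)=\pi(j)$ and $F(v)=-v/2$.
Delete from $1,\dots,v$ either one term $m$ or three terms $m_1<m_2<m_3$.
Summing between consecutive deleted terms, we find that the remaining sequence has alternating sum
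\begin{equation}\label{eq:alt}
\frac v2+\pi(m)
\qquad\text{or}\qquad
\frac v2+\pi(m_1)-\pi(m_2)+\pi(m_3),
\end{equation}
respectively.

\medskip\noindent\emph{Case 2: $z=0$ and $q\equiv1\pmod4$.}
Take the path with all labels except $v/2$.
Since $v/2$ is even, \eqref{eq:alt} shows that the edge joining its ends has label $v/2$.
We obtain an admissible cycle on $q-1$ vertices.
With zero, this gives $q$ close codewords.

\medskip\noindent\emph{Case 3: $z=1$ and $q$ is odd.}
If $q=3$, one double edge suffices.
Let $q\ge5$.
Let $P_1,P_2,P_3$ be the double points, and let $P_0$ be the absent point.
When $P_1,P_2$ are moved to $0,\infty$, the ratio of the coordinates of $P_3$ and $P_0$ is
\[
\lambda=\frac{\det(P_1,P_3)\det(P_2,P_0)}{\det(P_2,P_3)\det(P_1,P_0)}.
\]
Permuting $P_1,P_2,P_3$ cyclically gives three such ratios, whose product is $-1$.
Hence $-\lambda$ is a square for at least one choice.
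Fix such a choice.
Since $-1=\alpha^{v/2}$, the repeated label and the absent label differ by $\pm\mu$, where
\[
v/2\le\mu\le v-1,\qquad \mu\equiv v/2\pmod2.
\]
Scaling $x$ shifts all labels by any desired constant.

If $q=5$, then $\mu=2$.
We may assume that the labelled columns have labels $0,0,1,3$.
The four-cycle on $\{0,3\}\subseteq X$ and $\{0,1\}\subseteq Y$ is then admissible.
With zero, it gives five close codewords.

If $q\ge7$, choose $m_1\in\{1,2\}$ with $m_1\equiv v/2\pmod2$.
Put $m_2=v/2$ and $m_3=m_1+\mu$.
Then $m_3$ is even, and $m_1<m_2<m_3\le v$.
Shift the labels so that the two nonsimple labels are $m_1$ and $m_3$.
Take the path with all labels except $m_1,m_2,m_3$.
By \eqref{eq:alt}, the edge joining its ends has label $m_2$.
This gives a cycle on $q-3$ vertices.
Add a disjoint double edge by Lemma~\ref{lem:zigzag}(b).
With zero, we have $q$ close codewords.

\medskip\noindent\emph{Case 4: $z=0$, $q\equiv3\pmod4$, and $q\ge11$.}
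Each equation $\xi^2+\eta^2=\pm1$ has $q+1$ solutions in $\F_q^2$.
At most eight of them have $\xi\eta=0$ or $\xi^2=\eta^2$.
Since $-1$ is a nonsquare, there are distinct nonzero squares $x_1,x_2$ and distinct nonsquares $x_3,x_4$ with
\[
x_1^{-1}+x_2^{-1}=x_3^{-1}+x_4^{-1}=1.
\]
Let $y$ be zero at $0$ and $\infty$.
For $x\in\F_q^*$, put
\[
y(x)=
\begin{cases}
x^2/(x_1x_2),&x\text{ is a square},\\
x^2/(x_3x_4),&x\text{ is a nonsquare}.
\end{cases}
\]
Then $y$ takes every nonzero square value twice on $\F_q^*$.
So zero and $(q-1)/2$ nonzero constants are close.
Also, $y(x_i)=x_i-1$ for $1\le i\le4$.
For every nonzero square $t$, we have $y(tx)=t^2y(x)$.
Thus $tx-t^2$ agrees with $y$ at the four points $tx_i$.
This gives another $(q-1)/2$ close codewords.

\medskip\noindent\emph{Case 5: $z\le1$, $q$ is even, and $q\ge16$.}
Change coordinates so that every $x\in\F_q$ occurs as a column.
For $q\ge32$, we use the pigeonhole argument of Justesen and H{\o}holdt \cite{JH}.
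There are $\binom q4>q^2(q-1)$ monic quartics with four distinct roots in $\F_q$.
At least $q$ of them have the same terms of degree at least two.
Let $y(x)$ be the sum of these terms.
Each of the $q$ quartics is the difference of $y$ and a close codeword.

For $q=16$, take $y(x)=x^4$, as in the subspace-polynomial examples of \cite{BKR}.
Each of the $20$ affine $\F_4$-lines in $\F_{16}$ is the root set of a polynomial $x^4+ax+b$.
This gives $20$ close codewords.

\medskip\noindent\emph{Case 6: $z\le1$ and $q=8$.}
Take $\alpha^3=\alpha+1$.
The maps $x\mapsto1/x$ and $x\mapsto x+1$ generate a group that preserves $\{0,1,\infty\}$ and is transitive on the other six points.
So for $z=1$, we may assume that $0,1,\infty$ are double and that $\alpha$ is absent.
Let $y$ be zero at $0$ and $\infty$, and define its other values by
\[
\begin{array}{c|ccccccc}
x&1&\alpha&\alpha^2&\alpha^3&\alpha^4&\alpha^5&\alpha^6\\ \hline
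z=0&0&\alpha^3&\alpha^6&\alpha^5&\alpha^5&\alpha^6&\alpha^3\\
z=1&\alpha^5&\text{--}&\alpha^3&\alpha^5&\alpha^6&\alpha^6&\alpha^3
\end{array}
\]
In both rows, the six codewords $0,\alpha^3,\alpha^5,\alpha^6,\alpha x,\alpha^2x$ are close.
For $z=0$, so are $\alpha^4x$ and $x+1$.
For $z=1$, so are $\alpha^5x$ and $\alpha^3x+\alpha^2$.
\end{proof}

\section{Codes that meet the bound}
We now verify the examples in \eqref{eq:list}.
The case $L=2$ of the first proposition is the computation of Liu and Qin.

\begin{proposition}\label{prop:family}
Let $L\in\{2,3\}$ and $q>L$.
The distances from any word to any $L+1$ distinct codewords of $C_q$ sum to at least $Lq+1$.
In particular, $C_q$ is $(Lq/(L+1),L)$-list-decodable when $L+1$ divides $q$.
\end{proposition}

\begin{proof}
For $P\in\PP^1(\F_q)$, let $e_P+1$ be the largest number of the given codewords that have a common value at $P$.
Two distinct codewords agree at exactly one point.
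Hence
\[
\sum_P\binom{e_P+1}2\le\binom{L+1}2.
\]
Every integer $e\ge0$ satisfies $e\le\binom{e+1}2$ and $2e\le\binom{e+1}2+1$.
Use the second inequality at the two double points and the first elsewhere.
A column at $P$ contributes at least $L-e_P$ to the sum of the distances.
That sum is therefore at least
\[
L(q+3)-\binom{L+1}2-2.
\]
For $L=2$ and $L=3$, this equals $Lq+1$.
\end{proof}

\begin{proposition}\label{prop:sporadic}
The code $C_4'$ is $(3,3)$-list-decodable.
The code $C_7$ is $(6,6)$-list-decodable.
\end{proposition}

\begin{proof}
Fix a word $y$.
Each column gives a \emph{mark}, which consists of its point and the symbol of $y$ in that column.
A mark is \emph{heavy} if two columns give it, and \emph{light} otherwise.
A codeword contains a mark if it takes that symbol at that point.
Two distinct codewords share at most one mark.

Let there be $H$ heavy marks and $\ell=q+3-2H$ light marks.
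Every close codeword has one of three types.
\begin{enumerate}
\item[I.] It contains at least two heavy marks.
There are at most $\binom H2$ such codewords.
\item[II.] It contains exactly one heavy mark and at least two light marks.
Each heavy mark lies in at most $\lfloor\ell/2\rfloor$ such codewords.
\item[III.] It contains no heavy mark and at least four light marks.
\end{enumerate}
One, two, or three codewords of type III need at least $4$, $7$, or $9$ light marks, respectively.
Six of them need more than $10$.
Indeed, let $r_i$ count how many of the six contain the $i$-th light mark.
Then
\[
15\ge\sum_i\binom{r_i}2\ge\sum_i(2r_i-3)\ge48-3\ell .
\]

For $C_4'$, the pair $(H,\ell)$ is $(0,7)$, $(1,5)$, $(2,3)$, or $(3,1)$.
The bounds above give at most $2$, $3$, $3$, or $3$ close codewords, respectively.

For $C_7$, the pair is $(0,10)$, $(1,8)$, or $(2,6)$.
The first two cases give at most $5$ and $6$ close codewords.
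Assume that $(H,\ell)=(2,6)$.
If there is a codeword of type III, it is unique, and it misses at most two light marks.
Every codeword of type II contains one of the missed marks.
So there are at most $1+2\cdot2+1=6$ close codewords.

Otherwise, seven close codewords would require three of type II through each heavy mark.
Subtract a codeword so that $y$ is zero at the double points $0$ and $\infty$.
The codewords of type II are then nonzero constants and nonzero multiples of $x$.
Thus each of $y(x)$ and $y(x)/x$ takes three nonzero values twice on $\F_7^*$.
The product of the six values of either function is a square.
Their quotient $\prod_{x\in\F_7^*}x=-1$ is then a square in $\F_7$, which is false.
\end{proof}

\section{The classification}
We first exclude dimensions greater than two.
For a set of points in a projective plane, a \emph{tangent} is a line meeting it in exactly one point.
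A \emph{trisecant} is a line meeting it in exactly three points.
Part (a) below uses a parity argument familiar from the study of sets without tangents \cite{BSW}.

\begin{lemma}\label{lem:three}
Let $C$ be a $[q+k+1,k,q+1]$ code with $q\ge3$ and $k\ge3$.
\begin{enumerate}
\item[(a)] Some subcode of $C$, restricted to its support, is a $[q+3,2,q+1]$ code other than $C_q$.
\item[(b)] If $q=4$, then $C$ is not $(3,3)$-list-decodable.
\end{enumerate}
\end{lemma}

\begin{proof}
By shortening, we may assume that $k=3$.
The Griesmer bound excludes codes with parameters $[q+3,3,\ge q+1]$ or $[q+2,2,\ge q+1]$.
So the columns are nonzero and pairwise nonproportional.
They form a set $K$ of $q+4$ points in $\PP^2(\F_q)$, with at most three on a line.

The codewords vanishing at $P\in K$ give a $[q+3,2,q+1]$ code.
Its points are the lines through $P$.
If its parameter is $z$, then $P$ lies on $z$ tangents and $z+2$ trisecants.
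Let $t$ be the total number of trisecants.

(a) Suppose that $z=0$ at every point of $K$.
Then there are no tangents, and $t=2(q+4)/3<q+2$.
The number of trisecants through a point outside $K$ has the same parity as $|K|$.

If $q$ is even, every point of a given trisecant lies on another trisecant.
This gives $t\ge q+2$.
If $q$ is odd, every point of the plane lies on a trisecant, and the points of $K$ lie on two.
This gives
\[
t(q+1)\ge(q^2+q+1)+(q+4)>(q+1)^2,
\]
and again $t\ge q+2$.
Both cases are impossible.

(b) Now $|K|=8$.
Each point of $K$ lies on two or three trisecants, so $6\le t\le8$.
Counting pairs and incidences gives $28-3t$ lines with two points of $K$, and $3t-16$ tangents.
Thus only $12+t\le20$ of the $21$ lines meet $K$.
A line missing $K$ has five points, so two trisecants meet on it.

Write these two trisecants as $\{a_1,a_2,a_3\}$ and $\{b_1,b_2,b_3\}$, where we list only points of $K$.
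Let $c$ and $c'$ be the remaining points.
Apart from possibly the line $cc'$, every other trisecant has the form $\{a_i,b_j,c\}$ or $\{a_i,b_j,c'\}$.
Call these trisecants \emph{transversals}.
There are at least three of them, and each of $c,c'$ lies on at least one.
We may assume that $\{a_1,b_1,c\}$ and $\{a_2,b_2,c\}$ are transversals.

We claim that some transversal through $c'$ is disjoint in $K$ from some transversal through $c$.
Otherwise, $c$ lies on only these two, and every transversal through $c'$ avoids $a_3$ and $b_3$.
The second trisecants through $a_3$ and $b_3$ must then both be $cc'$.
This puts four points of $K$ on a line, and the claim follows.

We have found trisecants $\ell_1,\ell_2,\ell_3,\ell_4$ that cover $K$, with indices taken modulo $4$.
Consecutive lines meet in $K$, while opposite lines do not.
In particular, no three are concurrent.
We can therefore choose nonzero linear forms $f_i$ vanishing on $\ell_i$ such that $f_1+f_2+f_3+f_4=0$.
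Consider the four distinct codewords
\[
u_1=0,\qquad u_2=f_1,\qquad u_3=f_1+f_2,\qquad u_4=f_1+f_2+f_3.
\]
They satisfy $u_i=u_{i+1}$ on $\ell_i$.
Let $y$ be this common value on $K\cap\ell_i$.
The definitions are consistent where consecutive lines meet.
Each $u_i$ agrees with $y$ on the five points of $K\cap(\ell_{i-1}\cup\ell_i)$.
So all four codewords lie within distance $3$ of $y$.
\end{proof}

We can now state and prove the two classification theorems.

\begin{theorem}\label{thm:main}
Let $2\le L\le q-1$ and $k\ge2$.
Let $\tau$ be an integer with $\Delta=\delta_L(\tau)>q$.
A linear $[g_q(k,\Delta),k]$ code over $\F_q$ is $(\tau,L)$-list-decodable if and only if, up to equivalence, the code and the parameters $q,L,\tau$ appear in \eqref{eq:list}.
\end{theorem}

\begin{proof}
Every row of \eqref{eq:list} has $\Delta=q+1$ and length $q+3=g_q(2,\Delta)$.
Propositions~\ref{prop:family} and~\ref{prop:sporadic} show that these codes are list-decodable.

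Conversely, let $C$ be a $(\tau,L)$-list-decodable $[g_q(k,\Delta),k,d]$ code.
Theorem~\ref{thm:LQ} and the Griesmer bound give $d=\Delta$.
Lemma~\ref{lem:sub} gives a two-dimensional code $D$ to which Proposition~\ref{prop:reduce} applies.
Hence $\Delta=q+1$, and $L+1$ divides $q$.
If $L\le3$ and $D=C_q$, we are in one of the first two rows of \eqref{eq:list}.
Otherwise $L=q-1$, and Proposition~\ref{prop:top} again places $D$ in \eqref{eq:list}.
This proves the theorem for $k=2$.

If $k\ge3$, then $C$ has parameters $[q+k+1,k,q+1]$.
Lemma~\ref{lem:three}(a) gives a $(\tau,L)$-list-decodable $[q+3,2,q+1]$ code other than $C_q$.
By the case $k=2$, we must have $q=4$ and $\tau=L=3$.
This contradicts Lemma~\ref{lem:three}(b).
\end{proof}

\begin{corollary}\label{cor:plus}
Let $C$ be a $(\tau,L)$-list-decodable linear $[n,k]$ code over $\F_q$.
Assume that $2\le L\le q-1$, $k\ge2$, and $\delta_L(\tau)>q$.
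Then
\[
n\ge1+\sum_{i=0}^{k-1}\left\lceil\frac{\delta_L(\tau)}{q^i}\right\rceil,
\]
unless $k=2$ and $(q,L,\tau)$ appears in \eqref{eq:list}.
\end{corollary}

\begin{proof}
Combine \eqref{eq:LQ} with Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}\label{rem:plus}
The additive term $1$ cannot be replaced by $2$ in general.
Let $k=L=2$, and suppose that $q<\Delta=\delta_2(\tau)<2q$.
Choose $\Delta+3=g_q(2,\Delta)+1$ columns in $\PP^1(\F_q)$, with all multiplicities at most two.
In the notation of Proposition~\ref{prop:family}, any three codewords satisfy $\sum_Pe_P\le3$.
Their distances to any word thus sum to at least $2(\Delta+3)-6=2\Delta>3\tau$.
So this code is $(\tau,2)$-list-decodable.
\end{remark}

For strong list decodability, Theorem~\ref{thm:LQ} gives $n\ge g_q(k,\Delta^*)$, where $\Delta^*=\lfloor(L+1)\tau/L\rfloor+1$.

\begin{theorem}\label{thm:strong}
Let $2\le L\le q-1$ and $k\ge2$.
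Let $\tau$ be real, and assume that $\Delta^*>q$.
A linear $[g_q(k,\Delta^*),k]$ code over $\F_q$ is strongly $(\tau,L)$-list-decodable if and only if it is equivalent to $C_q$ and
\[
L\in\{2,3\},\qquad Lq\le(L+1)\tau<Lq+1.
\]
\end{theorem}

\begin{proof}
Proposition~\ref{prop:family} gives sufficiency.
Conversely, such a code has distance $\Delta^*$ by Theorem~\ref{thm:LQ} and the Griesmer bound.
Lemma~\ref{lem:sub} and Proposition~\ref{prop:reduce-strong} give $\Delta^*=q+1$ and the conditions on $L$ and $\tau$.
They also identify the code when $k=2$.
If $k\ge3$, then Lemma~\ref{lem:three}(a) gives a subcode that contradicts Proposition~\ref{prop:reduce-strong}.
\end{proof}

\section{Conclusion}
For $2\le L\le q-1$, we determined every linear code that meets the Griesmer-type bound where it is stronger than the Singleton-type bound.
The family of Liu and Qin has one companion in characteristic two, and there are two sporadic examples.
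All of them have dimension two and distance $q+1$.
For fixed $q$, there are thus at most two such codes.
For $L=1$, by contrast, there are infinitely many in every dimension.

Our results do not give the exact minimum length for general parameters.
A natural next problem is to classify the codes that attain the bound of Corollary~\ref{cor:plus}.

\end{document}
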